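\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\title{Representative Arm Identification with Many Arms:\\ The exact sample complexity at every ratio of arms to confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of representative arm identification (RAI), including its leading constant, when the number $N$ of Bernoulli arms is large or infinite. The clusters hold fixed fractions of the arms, and a fixed number of representatives is required. Suppose that the distribution of the arm means tends to $F$, the error probability $\delta$ tends to zero, and $N/\ln(1/\delta)\to\rho\in[0,\infty]$. We show that $(T_\rho+o(1))\ln(1/\delta)$ pulls are necessary, and that a single algorithm attains this bound without knowing $F$. The instance-dependent constant $T_\rho$ is the value of a design problem. Its information measure is an optimal transport cost for $\rho=0$, an entropic transport cost for $0<\rho<\infty$, and a divergence between mixtures for $\rho=\infty$. The last case gives the exact instance-dependent complexity of finding a top-quantile arm in an infinite-armed bandit. We also locate the limit of the classical asymptotic theory: for atomless $F$, the Degenne--Koolen characteristic time is attainable if and only if $N=o(\ln(1/\delta))$.
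\end{abstract}

\section{Introduction}

In fixed confidence pure exploration, a learner samples the arms of a stochastic multi-armed bandit (MAB) until it can answer a question about their means with error probability at most $\delta$. For a fixed instance and $\delta\to0$, the optimal number of pulls is known exactly. It is $\ln(1/\delta)$ times a \emph{characteristic time}, found by Garivier and Kaufmann \cite{GK} for best arm identification and by Degenne and Koolen \cite{DK} for problems with several correct answers.

Gharat, Yadav, Karamchandani and Nair \cite{RAI} introduced a broad family of such problems, called representative arm identification (RAI). The arms are ranked by mean and cut into clusters of given sizes, and the learner must return a given number of arms from each cluster. A crowdsourcing platform, for example, may want a few strong, a few average and a few weak workers out of a large pool. They prove a lower bound in terms of a single `bottleneck gap', analyse two round robin algorithms, and ask for a tighter lower bound. When the clusters hold fixed fractions of the $N$ arms and a few representatives are required, their upper and lower bounds differ by a factor of at least order $N$.

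The characteristic time does not settle this regime. It is the cost of an allocation that is tailored to the mean of each arm, and it stays bounded as $N$ grows. Once $N$ is comparable to $\ln(1/\delta)$, the resulting budget allows only a bounded number of pulls per arm, which is too few to learn the allocation. In the applications that motivate RAI, $N$ is usually much larger than $\ln(1/\delta)$.

The closest results for many arms hold up to constant or logarithmic factors. Simchowitz, Jamieson and Recht \cite{SJR} showed that the characteristic time can be misleading at moderate confidence, and the gap-entropy conjecture for the best arm has recently been proved \cite{AKL,YZZ}. Finding a few good arms among many is studied in \cite{CK,KJ,dH}. Aziz et al.\ \cite{Aziz} consider an infinite reservoir of arms and ask for one within $\eps$ of the top $p$ fraction. For that problem, Gong and Sellke \cite{GS} give an $O(p^{-1}\eps^{-2}\ln(1/p)\ln(1/\delta))$ fixed confidence bound, which is within a factor of order $\ln(1/p)$ of the worst-case lower bound. They also find a sharp constant for the fixed budget version. We know of no exact instance-dependent fixed confidence constant for these quantile problems.

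We give such a constant for RAI with Bernoulli rewards, at every relative growth rate of $N$ and $\ln(1/\delta)$, including $N=\infty$. Theorem~\ref{thm:lower} is a lower bound that holds with probability tending to one. Theorem~\ref{thm:upper} gives one algorithm that matches it in expectation. Theorem~\ref{thm:compare} shows that the constant reduces to the Degenne--Koolen characteristic time when $N=o(\ln(1/\delta))$, and is otherwise strictly larger for every atomless population.

Several ingredients come from earlier work. Choosing an experiment from a preliminary estimate and stopping by a likelihood test goes back to Chernoff \cite{Ch}. Averaging over labellings of the arms follows \cite{SJR,KJ}. Gong and Sellke \cite{GS} combine many lightly sampled arms with a few heavily sampled ones. Lee and Valiant \cite{LV} optimize over stopping rules for a single coin to estimate a mixture proportion, with optimality up to constants. Our information measure for $0<\rho<\infty$ is the value of a Schr\"odinger problem \cite{Leo}.

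\section{Problem Formulation}

There are $N$ arms with Bernoulli rewards and unknown means $\mu_1,\dots,\mu_N\in[0,1]$. Their empirical distribution is $F_N=\frac1N\sum_j\delta_{\mu_j}$. The learner knows the cluster sizes $c=(c_1,\dots,c_m)$, listed from best to worst, and the requirements $r=(r_1,\dots,r_m)$. Put $C_i=c_1+\dots+c_i$ and $R=\sum_i r_i$, and assume $m\ge2$ and $R\ge1$.

An output is a list $o=(o_1,\dots,o_R)$ of distinct arms, where $o_k$ is meant for cluster $i(k)$ and each cluster $i$ is named $r_i$ times. Fix a tolerance $\eps\in[0,1/3)$. The output is \emph{wrong} if, for some $k$ and $i=i(k)$,
\begin{itemize}
\item at least $C_i$ arms have mean greater than $\mu_{o_k}+\eps$, or
\item at least $N-C_{i-1}$ arms have mean less than $\mu_{o_k}-\eps$.
\end{itemize}
With $\eps=0$ and no ties across clusters, this is the problem of \cite{RAI}.

An algorithm is $\delta$-probably correct ($\delta$-PC) if, on every instance, it stops with a wrong output with probability at most $\delta$. It is equivalent to require this only on instances without ties, since being wrong is an open condition and the probability of any finite run is continuous in the means. We write $\mathcal T$ for the number of pulls and $L=\ln(1/\delta)$.

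We study sequences of problems with $m,r,\eps$ fixed, $N\to\infty$ and $\delta\to0$. The limiting cluster boundaries are $0=p_0<p_1<\dots<p_m=1$.

\begin{definition}\label{def:alt}
(Alternatives): $\Alt$ is the set of pairs $(G,y)$, with $G$ a distribution on $[0,1]$ and $y\in[0,1]^R$, such that for some $k$ and $i=i(k)$,
\[
\bigl(i<m\ \text{ and }\ G([y_k+\eps,1])\ge p_i\bigr)
\quad\text{or}\quad
\bigl(i>1\ \text{ and }\ G([0,y_k-\eps])\ge1-p_{i-1}\bigr).
\]
The set $\Alt_N$ is defined in the same way with $C_i/N$ in place of $p_i$.
\end{definition}

Here $G$ is a population and $y$ lists the means of the representatives. If $o$ is wrong, then $(F_N,(\mu_{o_k})_k)\in\Alt_N$.

\begin{definition}
(Regular Sequence): A sequence of problems is \emph{regular}, with limit $(F,\rho)$, if
\begin{enumerate}
\item $C_i/N\to p_i$ for all $i$, and $N/L\to\rho\in[0,\infty]$;
\item $F_N\to F$ weakly, $F((0,1))>0$, and all means lie in $\supp F$;
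\item $(F,x)\notin\Alt$ for some $x\in(\supp F)^R$.
\end{enumerate}
\end{definition}

No smoothness is required of $F$. The third condition asks that some correct answer has a margin. It holds for every atomless $F$: take each $x_k$ at the middle quantile of its cluster.

We also allow $N=\infty$. Each new arm then has a mean drawn independently from an unknown reservoir $F$. In the definition of a wrong output, the two counts become `more than a fraction $p_i$' and `more than a fraction $1-p_{i-1}$' of the reservoir. A $\delta$-PC algorithm must meet the error bound for every reservoir. We set $F_N=F$, $\Alt_N=\Alt$ and $\rho=\infty$. The case $r=(1,0)$ is the problem of \cite{Aziz,GS}.

\section{Lower Bound}

We first define the constant. Let $d(v,u)$ be the Kullback--Leibler divergence between Bernoulli distributions, with the convention $0\cdot\infty=0$. Let $\Pi(\cdot,\cdot)$ denote the set of couplings of two distributions. For a binary string $h$ of length $|h|$ with $k$ ones, put
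\[
\ell_u(h)=u^k(1-u)^{|h|-k},\qquad \ell_G(h)=\int\ell_u(h)\,G(du).
\]

\begin{definition}
(Rule): A \emph{rule} $\tau$ is a bounded, possibly randomized, stopping time for the rewards of one arm. The value zero is allowed. On an arm of mean $u$, the observed string $H$ has law $P_u^\tau(h)=a(h)\ell_u(h)$, where $a$ depends only on the rule. Put $P_G^\tau=\int P_u^\tau\,G(du)$. For a distribution $P$ on strings, define
\[
S_\tau(P,G)=\inf_{\pi\in\Pi(G,P)}\KL\bigl(\pi\,\big\|\,G(du)P_u^\tau(h)\bigr).
\]
\end{definition}

In words, suppose that the rule is run once on every arm of a population $G$. Then $S_\tau(P,G)$ is the large deviation cost, per arm, of observing the histogram of strings $P$.

\begin{definition}
(Characteristic Time): A \emph{plan} consists of means $x\in(\supp F)^R$ for the representatives, weights $w\in[0,\infty)^R$, and a population part given by Table~\ref{tab:plans}. Its \emph{cost} is the population cost plus $\sum_kw_k$. Its \emph{value} is
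\[
\inf_{(G,y)\in\Alt}\Bigl\{I(G)+\sum_{k=1}^Rw_k\,d(x_k,y_k)\Bigr\}.
\]
The characteristic time $T_\rho$ is the infimum of the costs of plans with value greater than $1$.
\end{definition}

\begin{table}[ht]
\caption{The population part of a plan. The expectation $\E_F$ refers to one arm with mean drawn from $F$.}
\label{tab:plans}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Regime & Choice & Cost & Information $I(G)$\\ \hline\hline
$\rho=0$ & continuous $g:[0,1]\to[0,\infty)$ & $\int g\,dF$ & $\inf_{\gamma\in\Pi(F,G)}\int g(v)d(v,u)\,\gamma(dv,du)$\\ \hline
$0<\rho<\infty$ & a rule $\tau$ & $\rho\,\E_F[\tau]$ & $\rho\,S_\tau(P_F^\tau,G)$\\ \hline
$\rho=\infty$ & a rule $\tau$ and $s>0$ & $s\,\E_F[\tau]$ & $s\,\KL(P_F^\tau\|P_G^\tau)$\\ \hline
\end{tabular}
\end{table}

Each row describes an experiment. For $\rho=0$, an arm of mean $v$ receives $g(v)L/N$ pulls. For $0<\rho<\infty$, the means cannot be learned in advance, and the same rule is run on every arm. For $\rho=\infty$, a rule is run on $sL$ randomly drawn arms. In all cases, representative $k$ receives $w_kL$ further pulls.

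\begin{theorem}\label{thm:lower}
Consider a regular sequence with limit $(F,\rho)$, with the arms presented in a uniformly random order. For any $\delta$-PC algorithms and any $b<T_\rho$, we have $\Prob(\mathcal T\le b\ln(1/\delta))\to0$. In particular,
\[
\liminf\frac{\E[\mathcal T]}{\ln(1/\delta)}\ge T_\rho .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The algorithm may be fully adaptive, and may be tuned to the multiset of means. The random order only prevents it from being tuned to their labels.

For $\rho>0$ the proof has three steps. First, within a budget of $O(L)$ pulls, a shuffled instance is dominated by an i.i.d.\ population up to a factor $e^{o(L)}$, whatever the size of $N$. Second, the reward strings in a typical run have the histogram that a single rule would produce, and this rule can be read off from the run. Third, if the resulting plan costs less than $T_\rho$, we build alternative instances that explain the run well and make its output wrong. The alternatives are chosen after the run, so the multiplicity of correct answers causes no loss in the constant.

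\section{Algorithm}

Algorithm~\ref{alg} makes independent attempts, each at a confidence level $L'$. An attempt takes a small pilot sample, chooses an experiment, and tests its outcome. Put
\[
J=\lceil\ln\ln(L'+3)\rceil,\qquad \beta=L'+(2^{J+1}+R)\ln(JL'+1).
\]
A \emph{design} consists of the following.
\begin{itemize}
\item A rule $\tau\le J$ whose continuation probabilities are multiples of $1/J$, and an integer number of runs $n\in[L'/J,JL']$.
\item A mode. A \emph{sweep}, available when $N$ divides $n$, runs the rule $n/N$ times on every arm. A \emph{survey} runs it on $n$ arms drawn uniformly with replacement, or on $n$ new arms if $N=\infty$.
\item Distinct pilot arms $o_1,\dots,o_R$, and integers $t_k\in[L'/J,JL']$. Arm $o_k$ is pulled $t_k$ further times.
\end{itemize}
For a histogram $P$ of strings and a vector $x$ of empirical means, the test statistic is
\[
Z(P,x)=\inf_{(G,y)\in\Alt_N}\Bigl\{n\,\mathcal E(P,G)+\sum_kt_k\,d(x_k,y_k)\Bigr\},
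\qquad
\mathcal E(P,G)=\begin{cases}S_\tau(P,G)&\text{for a sweep},\\ \KL(P\|P_G^\tau)&\text{for a survey}.\end{cases}
\]
Let $\tilde\mu_j$ be the pilot estimates of the means, and $\tilde F$ their empirical distribution. A design is \emph{safe} if $Z(P,x)>\beta$ whenever $(P,x)$ is within $(L')^{-1/10}$ of $(P_{\tilde F}^\tau,(\tilde\mu_{o_k})_k)$ in every coordinate.

\begin{algorithm}[ht]
\caption{Sweep or Survey Algorithm for RAI}\label{alg}
\textbf{Input}: cluster sizes $c$, requirements $r$, tolerance $\eps$, error threshold $\delta$\\
\textbf{Output}: $o_1,\dots,o_R$
\begin{algorithmic}[1]
\FOR{$L'=\ln(2/\delta),\ 2\ln(2/\delta),\ 4\ln(2/\delta),\dots$}
\STATE Draw $\min\{N,\lceil(L')^{1/3}\rceil+R\}$ distinct pilot arms at random and pull each $\lceil(L')^{1/3}\rceil$ times
\IF{a safe design exists}
\STATE Choose a safe design minimizing the predicted cost $n\E_{\tilde F}[\tau]+\sum_kt_k$
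\STATE Execute it with fresh pulls
\STATE Let $\hat P$ be the histogram of the $n$ strings, and $\hat x_k$ the mean of the $t_k$ pulls of $o_k$
\IF{$Z(\hat P,\hat x)>\beta$}
\RETURN $o_1,\dots,o_R$
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} is $\delta$-PC for every $N$ and $\delta$. Along every regular sequence with limit $(F,\rho)$, and for any ordering of the arms,
\[
\limsup\frac{\E[\mathcal T]}{\ln(1/\delta)}\le T_\rho<\infty .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the optimal sample complexity is $(T_\rho+o(1))\ln(1/\delta)$.

We make three remarks. First, the constant is at most $T_\infty$ however many arms there are. Both algorithms of \cite{RAI} pull every arm at least $\ln(1/\delta)$ times, so they lose a factor of at least order $N$ here. Second, after the pilot, no run of the rule depends on any other run. Further adaptivity across arms therefore gives no first-order gain. Third, the theorem concerns pulls only. We do not claim that line~4 is computationally efficient.

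\section{Case Studies}

We now compare $T_\rho$ with the classical characteristic time. For a finite instance $\mu$, the constant of Degenne and Koolen \cite{DK} is
\[
T_{\rm DK}(\mu)=\min_o\ \inf\Bigl\{\sum_jt_j:\ t\ge0,\ \sum_jt_jd(\mu_j,\lambda_j)\ge1\text{ for every $\lambda$ on which $o$ is wrong}\Bigr\}.
\]
It is the optimal coefficient of $\ln(1/\delta)$ when $\mu$ is held fixed and $\delta\to0$.

\begin{theorem}\label{thm:compare}
Let $F$ be the limiting population of a regular sequence.
\begin{enumerate}
\item[(a)] The map $\rho\mapsto T_\rho$ is continuous on $[0,\infty]$, and $T_0\le T_\rho\le T_\infty$.
\item[(b)] Along every regular sequence of finite instances with population limit $F$, we have $T_{\rm DK}(\mu)\to T_0$.
\item[(c)] If $F$ is atomless and $\eps=0$, then $T_\rho>T_0$ for every $\rho\in(0,\infty]$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:compare}. In the setting of (c), passing to subsequences shows that $(1+o(1))T_{\rm DK}(\mu)\ln(1/\delta)$ pulls suffice if and only if $N=o(\ln(1/\delta))$.

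The reason for (c) is as follows. The cheapest classical alternative moves arms with different means to one common value. A learner who knows which arm had which mean can detect this merger more easily than one who sees only a short string from each arm. The loss is bounded below by the conditional mutual information in \eqref{eq:wald}.

The ratio $T_\infty/T_0$ can be arbitrarily large. Consider finding one arm in the top half, with $\eps=0$ and
\[
F=(\tfrac12-\eta)\,\delta_{3/4}+(\tfrac12+\eta)\,\mathrm{Unif}[0,\tfrac14].
\]
For $\rho=0$, take $x=3/4$, $w=9$ and $g\equiv9/\eta$. An alternative either has $y\le1/2$, or moves mass at least $\eta$ from $[0,1/4]$ to above $1/2$. By Pinsker's inequality the value is at least $9/8$.

For $\rho=\infty$, test any plan against $y=x$ and the population $G$ that gives the two components of $F$ equal weight. Data processing gives $\KL(P_F^\tau\|P_G^\tau)\le\Prob(\tau\ge1)\KL(F\|G)\le4\eta^2\E_F[\tau]$. Hence
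\[
T_0\le9+\frac9\eta,\qquad T_\infty\ge\frac1{4\eta^2}.
\]
The bottleneck gap of \cite{RAI} is at least $1/2$ for every $\eta$, so it detects neither rate.

\section{Conclusion}

We have found the exact first-order sample complexity of RAI for large and infinite Bernoulli populations, and the range of $N$ in which the classical characteristic time remains attainable. The following questions are open.
\begin{enumerate}
\item Can $T_\rho$ and a near-optimal rule be computed efficiently? For $\rho=\infty$ and fixed $x$, the problem is an infinite linear program in $w$ and the weights $s\,a(h)$.
\item Our proofs use a finite reward alphabet. Gaussian and nonparametric rewards need further arguments.
\item We keep the number of representatives and the cluster fractions fixed, and let $\delta\to0$. Growing requirements, vanishing fractions and fixed $\delta$ are not covered.
\end{enumerate}

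\appendix
\section{Proof of Theorems}

We begin with facts used in all three proofs. Distributions carry the weak topology. For a string $h$, let $\hat\mu(h)$ be its fraction of ones (zero if $h$ is empty) and let $\ell^*(h)=\max_u\ell_u(h)$. Then
\begin{equation}\label{eq:mle}
\ell_u(h)=\ell^*(h)\,e^{-|h|d(\hat\mu(h),u)}.
\end{equation}
If $\pi\in\Pi(G,P_F^\tau)$ and $q_h$ is the conditional law of $u$ given $h$, then
\begin{equation}\label{eq:phi}
\KL\bigl(\pi\,\|\,G(du)P_u^\tau(h)\bigr)=\sum_hP_F^\tau(h)\,\Phi_h(q_h,G),
\qquad
\Phi_h(q,G):=\KL(q\|G)+\int\ln\frac{\ell_F(h)}{\ell_u(h)}\,q(du).
\end{equation}
The function $\Phi_h$ is convex in $q$. By Jensen's inequality it is at least $\ln(\ell_F(h)/\ell_G(h))$, with equality when $q$ is the posterior under $G$. Note that $\ell_F(h)>0$ for all $h$, since $F((0,1))>0$.

\begin{lemma}\label{lem:basic}
(a) $\Alt$ is compact and contains every limit of points of the sets $\Alt_N$.

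(b) For rules with a common bound, $S_\tau(P,G)$ and $\KL(P\|P_G^\tau)$ are jointly lower semicontinuous in $(a,P,G)$. The infima defining $S_\tau$, $I$ and the value of a plan are attained.

(c) $S_\tau(P,G)\ge\KL(P\|P_G^\tau)$. If $\tau''$ runs $\tau$ and then runs $\tau'$ afresh on the same arm, then
\[
S_{\tau''}(P_F^{\tau''},G)\ge S_\tau(P_F^\tau,G)+S_{\tau'}(P_F^{\tau'},G).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:basic}.}
Part (a) follows from the portmanteau theorem, applied to slightly enlarged closed intervals. Part (b) follows from the joint lower semicontinuity of relative entropy, the lower semicontinuity of $g(v)d(v,u)$, and the compactness of the set of distributions on a compact space. The first assertion of (c) is data processing.

For the second assertion, the two runs give $(h_1,h_2)$ with probability $a(h_1)a'(h_2)\ell_u(h_1h_2)$. The law of the splitting point given the concatenated string therefore does not depend on $u$. Using this law, extend a coupling of $G$ and $P_F^{\tau''}$ to $(u,h_1,h_2)$. Its relative entropy is unchanged, and its two string marginals are $P_F^\tau$ and $P_F^{\tau'}$. Given $u$, the reference measure is a product, and relative entropy against a product is superadditive. \qed

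\begin{lemma}\label{lem:program}
(a) $T_0\le T_\rho\le T_\infty<\infty$ for all $\rho$.

(b) Fix $\rho\in(0,\infty]$, $b<T_\rho$ and $x\in(\supp F)^R$. There is $\eta_0>0$ such that every plan with means $x$ and cost at most $b$ has value at most $1-\eta_0$.

(c) $T_\rho\to T_0$ as $\rho\downarrow0$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:program}.}
For $\rho\in\{0,\infty\}$, plans can be scaled, so a plan of cost $b$ has value at most $b/T_\rho$. We also use \emph{thinning}: starting a rule only with probability $\kappa$ multiplies both $\E_F[\tau]$ and $\KL(P_F^\tau\|P_G^\tau)$ by $\kappa$.

(a) Let $(F,x)\notin\Alt$. For the constant rule $D$, consider the lower semicontinuous function
\begin{equation}\label{eq:positive}
(G,y)\mapsto\KL(P_F^D\|P_G^D)+\sum_kd(x_k,y_k).
\end{equation}
It vanishes exactly when $y=x$ and the first $D$ moments of $G$ and $F$ agree. Its zero sets in $\Alt$ are compact, decrease with $D$, and have empty intersection. For some $D$, its minimum $v_0$ over $\Alt$ is therefore positive. Scaling gives $T_\infty<\infty$.

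Let $0<\rho<\infty$. Given a population part $(s,\tau)$ for the regime $\infty$, choose an integer $k\ge s/\rho$ and concatenate $k$ runs of $\tau$, each thinned by $s/(k\rho)$. The cost is unchanged, and the information does not decrease by Lemma~\ref{lem:basic}(c). Thus $T_\rho\le T_\infty$.

Next, given a rule $\tau$, put $g(v)=\rho\,\E_v[\tau]$, a polynomial in $v$. Let $(V,U)\sim\gamma\in\Pi(F,G)$, and given $(V,U)$ let $H\sim P_V^\tau$. Wald's identity and the chain rule give
\begin{equation}\label{eq:wald}
\int g(v)d(v,u)\,d\gamma=\rho\,\E\,\KL(P_V^\tau\|P_U^\tau)\ \ge\ \rho\,S_\tau(P_F^\tau,G)+\rho\,\mathrm{MI}(V;H\mid U),
\end{equation}
where $\mathrm{MI}$ is mutual information. Hence $T_0\le T_\rho$.

(b) Scaling settles $\rho=\infty$, so let $\rho<\infty$. If $(F,x)\in\Alt$, the value is zero. Otherwise take $D$ and $v_0$ from \eqref{eq:positive}. Append to the rule a block of $D$ pulls thinned by $\kappa$, and add $\kappa\rho$ to each $w_k$. The cost increases by $\kappa\rho(D+R)$. By Lemma~\ref{lem:basic}(c), the value increases by at least $\kappa\rho v_0$. Choose $\kappa\in(0,1)$ with $b+\kappa\rho(D+R)<T_\rho$. The new value is then at most $1$, which proves (b).

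(c) Fix a plan $(g,x,w)$ for the regime $0$ with value greater than $1$. For small $\rho$, let $\tau$ make $\lceil\rho^{-1/2}\rceil$ pulls, compute their mean $\tilde\mu$, and make $\lceil g(\tilde\mu)/\rho\rceil$ more. Then $\tau\le D=O(1/\rho)$. The pair $(\rho\tau,\hat\mu(H))$ converges in law to $(g(V),V)$ with $V\sim F$, so the costs converge.

Since $\ell^*(h)\le(|h|+1)\int_0^1\ell_u(h)\,du$, we have $\E_F[\ell^*(H)/\ell_F(H)]\le D+1$. By \eqref{eq:mle}, \eqref{eq:phi} and Jensen's inequality, an optimal coupling $\pi$ satisfies
\[
\rho\,S_\tau(P_F^\tau,G)\ge\E_\pi\bigl[\rho|H|\,d(\hat\mu(H),U)\bigr]-\rho\ln(D+1).
\]
Suppose that the values of these plans are at most $1$ along some sequence $\rho\downarrow0$. Take minimizers $(G,y,\pi)$, and pass to a limit of $y$ and of the law of $(\rho|H|,\hat\mu(H),U)$. Lower semicontinuity gives an alternative showing that $(g,x,w)$ has value at most $1$, a contradiction. Thus $\limsup_{\rho\downarrow0}T_\rho\le T_0$, and (a) completes the proof. \qed

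\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The first lemma compares a shuffled instance with an i.i.d.\ population. It bounds the permanent of a matrix with few distinct columns; related estimates appear in \cite{ACSS}.

\begin{lemma}\label{lem:perm}
There is an absolute constant $A$ such that, for any $N$, any $B\ge2$ and any strings $h_1,\dots,h_N$ of total length at most $B$,
\[
\frac1{N!}\sum_{\phi}\prod_j\ell_{\mu_{\phi(j)}}(h_j)\le e^{AB^{2/3}\ln B}\prod_j\ell_{F_N}(h_j),
\]
where the sum is over permutations of the arms.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:perm}.}
If some $\ell_{F_N}(h_j)=0$, both sides vanish. Otherwise, define the type of a string as its length together with its number of ones. Let $n_v$ be the number of strings of type $v$, and put $f_v(u)=\ell_u(v)/\ell_{F_N}(v)$. Draw independent types $V_1,\dots,V_N$ with probabilities $n_v/N$. Then
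\[
\E\prod_jf_{V_j}(\mu_j)=\prod_j\sum_v\frac{n_v}Nf_v(\mu_j)\le1,
\]
because the factors on the right have arithmetic mean $1$.

Let $E$ be the event that each type $v$ is drawn exactly $n_v$ times. Conditionally on $E$, the expectation above is the left side of the lemma divided by $\prod_j\ell_{F_N}(h_j)$. This ratio is therefore at most $1/\Prob(E)$. If $k$ types of positive length occur, Stirling's bounds give
\[
\Prob(E)\ge\frac{\sqrt N}{\prod_{v:\,n_v>0}e\sqrt{n_v}}\ge e^{-1}(e\sqrt B)^{-k}.
\]
There are at most $2B^{2/3}$ types with length in $[1,B^{1/3}]$, and at most $B^{2/3}$ of the strings are longer. Hence $k\le3B^{2/3}$. \qed

\medskip
Our alternative instances will take values on grids. For an integer $K\ge2$, let $\mathcal G_K=\{1,\dots,K+2\}/(K+3)$, and define the roundings
\[
u^+=\frac{\lceil Ku\rceil+2}{K+3},\qquad u^-=\frac{\lfloor Ku\rfloor+1}{K+3}.
\]
They satisfy $u^\pm\ge e^{-3/K}u$ and $1-u^\pm\ge e^{-3/K}(1-u)$. Using also $\eps<1/3$, we obtain
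\begin{equation}\label{eq:round}
\ell_{u^\pm}(h)\ge e^{-3|h|/K}\ell_u(h),\qquad
d(v,u^\pm)\le d(v,u)+\frac3K,\qquad
u\ge y+\eps\ \Rightarrow\ u^+>y^-+\eps .
\end{equation}
The reflection $u\mapsto1-u$ exchanges the two roundings and the two conditions in Definition~\ref{def:alt}. Whenever we select $(G,y)\in\Alt$, we therefore treat only the case
\begin{equation}\label{eq:violate}
G([y_1+\eps,1])\ge p,\qquad p=p_{i(1)}\in(0,1),
\end{equation}
after renumbering the representatives. In this case the largest grid point $1^+$ exceeds $y_1^-+\eps$.

\begin{lemma}\label{lem:oracle}
Along a regular sequence of finite instances, take outputs $o$ and weights $t_j\ge0$ with $\sum_jt_j\le b<T_0$. There are $K$, $\eta>0$ and a subsequence along which some $\lambda\in\mathcal G_K^N$ makes $o$ wrong and satisfies $\sum_jt_jd(\mu_j,\lambda_j)\le1-\eta$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:oracle}.}
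Fix a large $K$. Take a finite continuous partition of unity $(\chi_l)$ on $[0,1]$, so fine that $d(\cdot,u)$ varies by at most $1/K$ on each support, for every $u\in\mathcal G_K$. Put $f_l=\int\chi_l\,dF$. Discard the functions with $f_l=0$, which vanish on $\supp F$.

Pass to a subsequence on which $t_{o_k}\to w_k$, $\mu_{o_k}\to x_k$ and $\sum_{j\notin o}t_j\chi_l(\mu_j)\to b_l$. With $g=\sum_lb_l\chi_l/f_l$, the plan $(g,x,w)$ costs at most $b$, so its value is at most $b/T_0$. Let $(G,y,\gamma)$ attain this value, with \eqref{eq:violate}.

Set $\lambda_{o_k}=y_k^-$, and choose the other means independently as follows. With probability $1/K$, put $\lambda_j=1^+$. Otherwise choose $l$ with probability $\chi_l(\mu_j)$, draw $(v,u)$ from $\chi_l(v)\gamma(dv,du)/f_l$, and put $\lambda_j=u^+$. By \eqref{eq:round},
\[
\E\sum_jt_jd(\mu_j,\lambda_j)\le\frac b{T_0}+\frac{b(4+\ln(K+3))}K+o(1).
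\]
For large $K$, the right side is eventually bounded by a constant less than $1$.

Since $\frac1N\sum_j\chi_l(\mu_j)\to f_l$, the fraction of means above $y_1^-+\eps$ converges in probability to a number at least $p+(1-p)/K$. Thus $o$ is wrong with probability tending to one. Conditioning on this event increases the displayed expectation by a factor of at most $1+o(1)$, so a suitable $\lambda$ exists. \qed

\medskip
We now prove the theorem. Let $0<b<T_\rho$ and $B=\lfloor bL\rfloor$. A \emph{record} $\omega$ is a complete run with at most $B$ pulls, including its output $o$. There are finitely many records; for $N=\infty$ we number the arms in order of first use. Let $h_j$ be the reward string of arm $j$, with $t_j=|h_j|$ and $\hat\mu_j=\hat\mu(h_j)$. On an instance $\lambda$, the record has probability $\alpha(\omega)\prod_j\ell_{\lambda_j}(h_j)$, where $\alpha$ depends only on the algorithm.

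Fix a prior $Q$ that gives positive mass to each of the countably many distributions $G'$ with rational weights on one of the grids. Draw $G'\sim Q$, and then draw the means $\lambda_j$ independently from $G'$. For $N=\infty$, the reservoir is $G'$. Put
\[
W(\omega)=\E_Q\Bigl[\mathbf 1\{o\text{ is wrong on }\lambda\}\prod_j\ell_{\lambda_j}(h_j)\Bigr].
\]
The $\delta$-PC property gives
\begin{equation}\label{eq:pc}
\sum_\omega\alpha(\omega)W(\omega)\le e^{-L}.
\end{equation}

For $\rho=0$, fix any ordering of the arms and put $\mathcal L(\omega)=\prod_j\ell_{\mu_j}(h_j)$. Call a record \emph{typical} if $\sum_jt_j|\hat\mu_j-\mu_j|\le(N/L)^{1/4}L$.

For $\rho>0$, put $\mathcal L(\omega)=\prod_j\ell_{F_N}(h_j)$, and let $n(v)$ count the arms whose strings begin with $v$. Call a record \emph{typical} if, for all arms $j$ and all strings $v$ with $0\le|v|\le\ln L$,
\begin{equation}\label{eq:typical}
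t_j\operatorname{dist}(\hat\mu_j,\supp F)\le L^{0.9},
\qquad
\Bigl|n(v1)-\frac{\ell_{F_N}(v1)}{\ell_{F_N}(v)}\bigl(n(v0)+n(v1)\bigr)\Bigr|\le L^{0.9}.
\end{equation}

In both cases, the true probability of a record is at most $e^{o(L)}\alpha(\omega)\mathcal L(\omega)$. This is Lemma~\ref{lem:perm} when $\rho>0$ and $N<\infty$, and is immediate otherwise.

\begin{claim}\label{claim:typical}
The probability of stopping by time $B$ with an atypical record tends to zero.
\end{claim}

\noindent\textbf{Proof of Claim~\ref{claim:typical}.}
Given the means, the centred reward sums are martingales. At time $\min(\mathcal T,B)$ they satisfy $\E\sum_jt_j^2(\hat\mu_j-\mu_j)^2\le B$. Markov's inequality gives the first condition in \eqref{eq:typical}. The Cauchy--Schwarz inequality gives $\E\sum_jt_j|\hat\mu_j-\mu_j|\le\sqrt{NB}$, which settles $\rho=0$.

If the means are i.i.d.\ from $F_N$, the expression inside the absolute value in \eqref{eq:typical} is a martingale with at most $B$ increments, each bounded by one. By Azuma's inequality and a union bound, the second condition fails with probability $e^{-\Omega(L^{0.8})}$. Passing to the shuffled instance multiplies the probability of any set of records by at most $e^{O(L^{2/3}\ln L)}$. \qed

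\begin{claim}\label{claim:key}
Every sequence of typical records has a subsequence along which $\liminf L^{-1}\ln(W/\mathcal L)>-1$.
\end{claim}

The theorem follows from the two claims. For each problem, choose a typical record minimizing $W/\mathcal L$, and apply Claim~\ref{claim:key} along a subsequence that realizes the lower limit. This gives $\eta>0$ such that, eventually, $\mathcal L\le e^{(1-\eta)L}W$ for all typical records. By \eqref{eq:pc}, their total probability is at most $e^{-\eta L+o(L)}$. Claim~\ref{claim:typical} covers the other records. For $\rho=0$ this holds for every sequence of orderings, and hence for random ones.

\medskip
\noindent\textbf{Proof of Claim~\ref{claim:key} for $\rho=0$.}
Apply Lemma~\ref{lem:oracle} to the weights $t_j/L$. For each $\zeta>0$, uniform continuity gives a constant $A_\zeta$ with $d(v',u)\le d(v,u)+\zeta+A_\zeta|v'-v|$ for all $v,v'\in[0,1]$ and $u\in\mathcal G_K$. Typicality therefore implies $\sum_jt_jd(\hat\mu_j,\lambda_j)\le(1-\eta+o(1))L$. The vector $\lambda$ has prior probability at least a constant times $(K+2)^{-N}=e^{-o(L)}$. Now use \eqref{eq:mle}. \qed

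\medskip
\noindent\textbf{Proof of Claim~\ref{claim:key} for $\rho>0$.}

\emph{Step 1: extracting a plan.}
If $\rho<\infty$, call all arms \emph{listed} and put $s=\rho$. If $\rho=\infty$, list $B+R$ arms, including all those pulled or output, and put $s=b$. In both cases there are $(s+o(1))L$ listed arms.

By a diagonal argument, pass to a subsequence on which $n(v)/L\to z(v)$ for every nonempty $v$, and $t_{o_k}/L\to w_k$. Put $z(\emptyset)=s$. When $w_k>0$, we also arrange that $\hat\mu_{o_k}\to x_k$, and then $x_k\in\supp F$ by \eqref{eq:typical}. When $w_k=0$, choose any $x_k\in\supp F$. Take $\eta_0$ from Lemma~\ref{lem:program}(b). We will choose $K$ large and then $D$ large; $\eta_0$ depends on neither.

Define a rule $\tau\le D$ that, after a string $v$ with $|v|<D$, continues with probability $(z(v0)+z(v1))/z(v)$. It stops if $z(v)=0$. By \eqref{eq:typical},
\[
z(v1)=\frac{\ell_F(v1)}{\ell_F(v)}\bigl(z(v0)+z(v1)\bigr).
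\]
Write $P=P_F^\tau$. Induction on $|v|$ gives $sP(H\text{ begins with }v)=z(v)$ for $|v|\le D$. Consequently, for $|h|<D$, there are $(sP(h)+o(1))L$ listed arms whose string is $h$.

Each pull corresponds to one arm and one nonempty prefix of its string. The output arms contribute at most $RD$ prefixes of length at most $D$. Hence
\[
s\,\E_F[\tau]+\sum_kw_k=\sum_{1\le|v|\le D}z(v)+\sum_kw_k\le b.
\]
So some $(G,y)\in\Alt$, which we take to satisfy \eqref{eq:violate}, has
\begin{equation}\label{eq:cheap}
I(G)+\sum_kw_kd(x_k,y_k)\le1-\eta_0 .
\end{equation}
We can write $I(G)=s\sum_hP(h)\Phi_h(q_h,G)$. For $\rho<\infty$, take $q_h$ from an optimal coupling, so that $\sum_hP(h)q_h=G$. For $\rho=\infty$, take $q_h$ to be the posterior under $G$.

\emph{Step 2: making the alternative strict.}
Let $G^+$ and $q_h^+$ be the images of $G$ and $q_h$ under $u\mapsto u^+$. Fix a distribution $\nu_K$ with full support on $\mathcal G_K$ and $\nu_K(1^+)>\max_{i<m}p_i$. A close enough rational approximation $G'$ of $(1-1/K)G^++\nu_K/K$ satisfies
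\[
G'\ge e^{-2/K}G^+,\qquad \min_{u\in\mathcal G_K}G'(u)\ge f_K>0,\qquad G'((y_1^-+\eps,1])>p,
\]
where $f_K$ does not depend on $D$.

Put $\theta=b/(sD)$, so that $P(|H|=D)\le\theta$. Let $\kappa=2\theta/(1-p)$ and $q_h'=(1-\kappa)q_h^++\kappa\delta_{1^+}$. Data processing and \eqref{eq:round} give
\[
\Phi_h(q_h^+,G')\le\Phi_h(q_h,G)+\frac{3|h|+2}K,
\qquad
\Phi_h(\delta_{1^+},G')\le\ln\frac1{f_K}+|h|\ln(K+3).
\]
For large $D$, the lower bound on $\Phi_h$ and the log-sum inequality give
\[
\sum_{|h|=D}P(h)\Phi_h(q_h',G')\ge\sum_{|h|=D}P(h)\ln\frac{P(h)}{P_{G'}^\tau(h)}\ge\theta\ln\theta .
\]
Combining these bounds with the convexity of $\Phi_h$,
\begin{equation}\label{eq:short}
s\sum_{|h|<D}P(h)\Phi_h(q_h',G')\le I(G)+\frac{3b+2s}K+\kappa\Bigl(s\ln\frac1{f_K}+b\ln(K+3)\Bigr)+s\theta\ln\frac1\theta .
\end{equation}

\emph{Step 3: assigning the means.}
Retain only the component $G'$ of $Q$, whose mass is a fixed positive number. We bound $W/\mathcal L$ below by importance sampling. If $\lambda_j$ is drawn independently from a law $q$, then arm $j$ carries the weight
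\[
\frac{G'(\lambda_j)\,\ell_{\lambda_j}(h_j)}{q(\lambda_j)\,\ell_{F_N}(h_j)} .
\]
The ratio $W/\mathcal L$ is at least $Q(G')$ times the expected product of the weights on the event that $o$ is wrong. Use the following laws.
\begin{enumerate}
\item Give output arm $o_k$ the mean $y_k^-$. By \eqref{eq:mle} and \eqref{eq:round}, the total log weight of these arms is at least $-L(\sum_kw_kd(x_k,y_k)+3b/K+o(1))$.
\item Give any other listed arm with $t_j\ge D$ or $P(h_j)=0$ the mean $\hat\mu_j^+$. There are at most $B/D+o(L)$ such arms, each of weight at least $f_Ke^{-3t_j/K}$. Their total log weight is at least $-L((b/D)\ln(1/f_K)+3b/K+o(1))$.
\item For each remaining listed arm, draw $\lambda_j\sim q'_{h_j}$. By the law of large numbers, their total log weight divided by $-L$ converges in probability to the left side of \eqref{eq:short}.
\item For each unlisted arm, draw $\lambda_j\sim G'$. Its weight is one.
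\end{enumerate}

Under these laws, $o$ is wrong with probability tending to one. If $\rho<\infty$, the arms of the third kind with means above $y_1^-+\eps$ form a limiting fraction of at least $(1-\kappa)p+\kappa-\theta=p+\theta$ of all arms. If $\rho=\infty$, all but a vanishing fraction of the arms are unlisted, and $G'((y_1^-+\eps,1])>p$. For $N=\infty$, this last inequality makes $o$ wrong by definition.

Together with \eqref{eq:cheap} and \eqref{eq:short}, this yields
\[
\liminf\frac1L\ln\frac W{\mathcal L}\ge-(1-\eta_0)-\frac{9b+2s}K-e_K(D),
\]
where $e_K(D)\to0$ as $D\to\infty$ for fixed $K$. Choose $K$, and then $D$, so that the last two terms total less than $\eta_0$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We bound the error probability and then the cost of one attempt.

\begin{claim}\label{claim:correct}
On every instance, an attempt at level $L'$ returns a wrong output with probability at most $e^{-L'}$.
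\end{claim}

\noindent\textbf{Proof of Claim~\ref{claim:correct}.}
Condition on the pilot, including the true means of its arms. This fixes the design. Every possible outcome $(P,x)$ satisfies
\begin{equation}\label{eq:types}
\Prob(\hat P=P,\ \hat x=x)\le\exp\Bigl(-n\,\mathcal E(P,F_N)-\sum_kt_kd(x_k,\mu_{o_k})\Bigr).
\end{equation}
For the representatives and for a survey, this is the usual bound on the probability of a type.

For a sweep we use Csisz\'ar's conditioning argument \cite{Cs}. Let $u_l$ be the mean of the arm in run $l$, and let $Q_l$ be the law of that run's string conditionally on $\hat P=P$. The measure $\pi=\frac1n\sum_l\delta_{u_l}\otimes Q_l$ couples $F_N$ and $P$. Superadditivity and convexity of relative entropy give
\[
-\ln\Prob(\hat P=P)\ge\sum_l\KL(Q_l\|P_{u_l}^\tau)\ge n\,\KL\bigl(\pi\,\|\,F_N(du)P_u^\tau(h)\bigr)\ge n\,S_\tau(P,F_N).
\]

If $o$ is wrong, then $(F_N,(\mu_{o_k})_k)\in\Alt_N$, so the right side of \eqref{eq:types} is at most $e^{-Z(P,x)}$. There are at most $(JL'+1)^{2^{J+1}+R}=e^{\beta-L'}$ outcomes. Summing over those with $Z>\beta$ proves the claim. \qed

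\medskip
The total error probability is thus at most $\sum_{l\ge0}(\delta/2)^{2^l}\le\delta$.

\begin{claim}\label{claim:cost}
Along a regular sequence, consider attempts at any levels $L'\to\infty$. Let $\rho'=\infty$, or let $\rho'\in(0,\infty)$ and suppose that there are multiples $n$ of $N$ with $n/L'\to\rho'$. Then the attempt returns an output with probability tending to one, and its expected cost is at most $(T_{\rho'}+o(1))L'$.
\end{claim}

\noindent\textbf{Proof of Claim~\ref{claim:cost}.}
Fix $\eta>0$ and a plan for $\rho'$ with value greater than $1$, cost at most $T_{\rho'}+\eta$ and all $w_k>0$. Build a design from it as follows. Round its continuation probabilities down to multiples of $1/J$, and take $t_k=\lceil w_kL'\rceil$. Use a sweep with the given $n$ if $\rho'<\infty$, and a survey with $n=\lceil sL'\rceil$ otherwise. Since $J\to\infty$, these choices are eventually allowed.

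There is $\zeta>0$ such that, eventually, this design has $Z(P,x')\ge(1+\zeta)L'$ for all $(P,x')$ within $\zeta$ of $(P_F^\tau,x)$. Otherwise, take a convergent sequence of minimizing alternatives. By Lemma~\ref{lem:basic}(a,b), its limit would show that the plan has value at most $1$.

Call the pilot \emph{good} if
\begin{itemize}
\item all its estimates are within $(L')^{-1/8}$ of the true means;
\item for every $|h|\le J$, the average of $\ell_{\mu_j}(h)$ over its arms is within $(L')^{-1/8}$ of $\ell_{F_N}(h)$;
\item for each $k$, it contains at least $R$ arms with means within $\zeta/2$ of $x_k$.
\end{itemize}
Each neighbourhood of $x_k$ has positive $F$-mass. By Hoeffding's inequality, with and without replacement, the pilot is eventually good except with probability $\exp(-(L')^{1/13})$. If the pilot contains all the arms, the last two conditions hold deterministically for large $N$.

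On a good pilot, the design above, with suitable distinct representatives, is safe because $\beta/L'\to1$. The chosen design therefore has predicted cost at most $(T_{\rho'}+\eta+o(1))L'$.

For $|h|\le J$, the function $u\mapsto\ell_u(h)$ is $J$-Lipschitz. A good pilot thus gives $|P_{\tilde F}^\tau(h)-P_{F_N}^\tau(h)|\le(J+1)(L')^{-1/8}$ for every rule $\tau\le J$. Hence the true expected cost of the chosen design differs from its predicted cost by $o(L')$. Since $n,t_k\ge L'/J$, Hoeffding's inequality also puts $(\hat P,\hat x)$ within $(L')^{-1/8}$ of its expectation with probability tending to one. Safety then makes the test succeed.

Finally, the pilot costs $o(L')$ pulls, and every design costs at most $(J^2+RJ)L'$. Bad pilots therefore add $o(L')$ to the expected cost. Let $\eta\downarrow0$. \qed

\medskip
Apply Claim~\ref{claim:cost} to the first attempt, for which $L'/L\to1$. If $\rho>0$, take $\rho'=\rho$, with $n=N$ when $\rho<\infty$. If $\rho=0$, take $n=N\lceil\rho'L'/N\rceil$, and let $\rho'\downarrow0$ using Lemma~\ref{lem:program}(c). In each case, the first attempt costs at most $(T_\rho+o(1))L$ in expectation.

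With $\rho'=\infty$, Claim~\ref{claim:cost} holds for every sequence of levels, and hence uniformly over $L'\ge\ln(2/\delta)$. Each attempt therefore has expected cost at most $(T_\infty+1)L'$, and fails to return with probability at most some common $f=o(1)$. The attempts are independent, so the later ones contribute at most $(T_\infty+1)\ln(2/\delta)\sum_{l\ge1}(2f)^l=o(L)$. \qed

\subsection{Proof of Theorem~\ref{thm:compare}}\label{app:compare}

(a) The inequalities are Lemma~\ref{lem:program}(a). Taking the means at equally spaced quantiles of $F$ gives a regular sequence for every $\rho$. Along each regular sequence, Algorithm~\ref{alg} on shuffled arms has $\E[\mathcal T]/L\to T_\rho$. Let $\rho_j\to\rho$. For each $j$, choose a term of a sequence with limit $\rho_j$, so far out that $|\E[\mathcal T]/L-T_{\rho_j}|\le1/j$ and the chosen terms form a regular sequence with limit $\rho$. Then $T_{\rho_j}\to T_\rho$.

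\medskip
(b) Lemma~\ref{lem:oracle} gives $\liminf T_{\rm DK}(\mu)\ge T_0$. Conversely, take a plan $(g,x,w)$ with value greater than $1$. Choose distinct arms with $\mu_{o_k}\to x_k$. Give arm $j$ the weight $t_j=g(\mu_j)/N$, increased by $w_k$ if $j=o_k$. The total weight tends to the cost of the plan.

Suppose that, infinitely often, some $\lambda$ makes $o$ wrong and has $\sum_jt_jd(\mu_j,\lambda_j)<1$. Pass to limits $\gamma$ of $\frac1N\sum_j\delta_{(\mu_j,\lambda_j)}$ and $y$ of $(\lambda_{o_k})_k$. Then $\gamma\in\Pi(F,G)$ for some $G$ with $(G,y)\in\Alt$. By lower semicontinuity the plan has value at most $1$, a contradiction. The weights are therefore eventually feasible, and $\limsup T_{\rm DK}(\mu)\le T_0$.

\medskip
(c) By (a), it suffices to treat $0<\rho<\infty$. Take any plan $(\tau,x,w)$ with value greater than $1$, and let $b$ be its cost. We show that $b-T_0$ is bounded below by a positive constant independent of the plan. As before, we write out only the first kind of alternative, with boundary $p\in(0,1)$. Constants are chosen to work for all boundaries and both kinds.

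\emph{Step 1: a positive fraction of the arms is pulled.}
Put $\sigma=\Prob(\tau\ge1)$, which does not depend on the mean. Consider the alternative $y=x$, $G=p\delta_1+(1-p)F$. If $\sigma<1-p$, couple it with $P_F^\tau$ as follows. Give the first component the empty string. On the second, start the rule with probability $\sigma/(1-p)$ instead of $\sigma$. This shows that
\[
1<I(G)\le\rho\Bigl[p\,d(0,\sigma)+(1-p)\,d\Bigl(\frac\sigma{1-p},\sigma\Bigr)\Bigr].
\]
The right side tends to zero with $\sigma$. Hence $\sigma\ge\sigma_0$ for a constant $\sigma_0>0$.

\emph{Step 2: the corresponding plan for the regime $0$ has slack.}
Let $g(v)=\rho\,\E_v[\tau]$ and $\bar g=\int g\,dF$, so that $\bar g\ge\rho\sigma_0$. An alternative that moves representative $k$ to $y\in[0,1]$ must transport mass at least $\xi=(p-F([y,1]))_+$ from $[0,y)$ to $[y,1]$. It is cheapest to move exactly this mass to $y$ and to change nothing else. Thus the value of $(g,x,w)$ is the infimum, over $k$, $y$ and the two kinds of alternative, of
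\[
w_kd(x_k,y)+M(y),\qquad
M(y)=\inf\Bigl\{\int g(v)d(v,y)\,\nu(dv):\ 0\le\nu\le F|_{[0,y)},\ \nu([0,y))=\xi\Bigr\}.
\]
Fix a small $\xi_0\in(0,p/2]$, and consider two cases.

Suppose that $\xi\ge\xi_0$. Since $F$ is atomless, there is $\zeta>0$ such that every interval of length $2\zeta$ has mass at most $\xi_0/2$. Consider the coupling that moves $\nu$ to $y$. Keeping only the first reward of $H$, if there is one, and using Pinsker's inequality, we get
\[
\mathrm{MI}(V;H\mid U)\ge2\sigma\,\E\operatorname{Var}(V\mid U)=2\sigma\min_z\int(v-z)^2\,\nu(dv)\ge\sigma_0\zeta^2\xi_0 .
\]
By \eqref{eq:wald}, $w_kd(x_k,y)+M(y)\ge1+\rho\sigma_0\zeta^2\xi_0$.

Suppose instead that $\xi<\xi_0$. Equation \eqref{eq:wald} still gives $w_kd(x_k,y)+M(y)\ge1$. If $\xi=0$, then $M(y)=0$. Otherwise $F([0,y))\ge1-p$ and $F([y,1])\ge p/2$, so $y\le y_0$ for a constant $y_0<1$. Taking $\nu$ proportional to $F|_{[0,y)}$ gives
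\[
M(y)\le\frac{\xi_0}{1-p}\,\bar g\,d(0,y_0)\le A_1\xi_0\bar g,
\]
where $A_1$ depends only on $F$ and the cluster boundaries.

\emph{Step 3: using the slack.}
Choose $\xi_0$ so that $T_0A_1\xi_0\le1/2$. Then choose $\kappa>0$ with $(1-\kappa)(1+\rho\sigma_0\zeta^2\xi_0)\ge1$. The plan $((1-\kappa)g,x,w)$ has cost $b-\kappa\bar g$. By Step 2, its value is at least $1-\kappa A_1\xi_0\bar g$. Scaling gives
\[
b-\kappa\bar g\ge T_0(1-\kappa A_1\xi_0\bar g)\ge T_0-\kappa\bar g/2 .
\]
Therefore $b\ge T_0+\kappa\rho\sigma_0/2$. Taking the infimum over plans proves $T_\rho>T_0$. \qed

\end{document}
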